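# A Short Proof of the Chvátal-Gomory Bound for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singh and Talwar proved that $O(k^2)$ rounds of Chvátal-Gomory rounding bring the integrality gap of unweighted matching in $k$-uniform hypergraphs down to $\frac{k+1}{2}$. Eisenbrand, Fiorini, Rohwedder and Wei recently lowered the number of rounds to $O(\log k)$. We give a shorter, self-contained proof, which shows that $\lceil\log_2 k\rceil+1$ rounds suffice. It derives the intersecting-family constraints by a single induction whose step is one application of inclusion-exclusion. For infinitely many $k$, the number of rounds we use to derive these constraints is exactly optimal.

## 1 Introduction

A cut generating procedure strengthens a linear relaxation by a fixed rule, and one measure of its power is how quickly it reduces the integrality gap. Hypergraph matching separates two standard procedures in this respect. The natural relaxation for $k$-uniform hypergraphs has gap at most $k-1+\frac1k$ [5], and Chan and Lau [1] constructed instances on which the gap is at least $k-2$ after linearly many rounds of Sherali-Adams. Singh and Talwar [8] showed that Chvátal-Gomory (CG) rounding [2, 6] reaches gap $\frac{k+1}{2}$ in a number of rounds depending only on $k$. This note gives a simpler proof of their theorem.

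We recall the procedure. For a compact convex set $Q\subseteq\mathbb R^n$, call $a^Tx\le b$ a *cut of $Q$* if $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $\max_{y\in Q}a^Ty<b+1$. Let $Q'$ be the set of points of $Q$ that satisfy all its cuts. Then $Q'$ is again compact and convex, and it contains every integer point of $Q$. For a polytope $P$, the result of $j$ rounds is $P^{(j)}$, where $P^{(0)}=P$ and $P^{(j+1)}=(P^{(j)})'$. The *rank* of an inequality is the least $j$ for which it holds on $P^{(j)}$.

### 1.1 Contributions and Results

We prove the following form of Theorem 1.1 of [8].

**Theorem 1.1** *For every $k\ge2$ and every $k$-uniform hypergraph, the natural relaxation of unweighted maximum matching has integrality gap at most $\frac{k+1}{2}$ after $\lceil\log_2k\rceil+1$ rounds of CG.*

As in the earlier proofs, the task is to derive the constraint that a family of pairwise intersecting hyperedges has total value at most 1. If two halves of the family each have value at most 1, then the whole has value at most 2, and rounding this bound gains nothing. Our observation is that the halves can be made to *share one hyperedge of positive value*. Their union then has value strictly less than 2, which rounds down to 1. The shared hyperedge may depend on the fractional point, because rounding only requires a strict bound at each point. As a result, we never have to write a cut as a combination of earlier inequalities.

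The whole proof is in Section 2 and uses no outside result. Section 3, which is not needed for Theorem 1.1, shows that the induction wastes no rounds.

**Theorem 1.2** *For infinitely many $k$, the largest rank of an intersecting-family constraint in a $k$-uniform hypergraph is exactly $\lceil\log_2k\rceil+1$.*

Theorem 1.2 concerns these constraints only. It does not say that gap $\frac{k+1}{2}$ requires this many rounds.

### 1.2 Related Work

Chan and Lau [1] proved that adding all intersecting-family constraints gives gap at most $\frac{k+1}{2}$. The exchange and counting argument that closes Section 2 is theirs, and we include it in full.

Singh and Talwar [8] derive these constraints in two stages. They first compress the family using a theorem of extremal set theory, which provides a kernel whose size is exponential in $k$. They then run an averaging argument over subfamilies of the compressed family. Their paper also contains separate lower bounds for max-cut, unique games, constraint satisfaction and vertex cover, which we do not treat.

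The closest work is that of Eisenbrand, Fiorini, Rohwedder and Wei [4, Theorem 14, Appendix B], who first obtained $O(\log k)$ rounds and need no kernel. They divide the family into $r$ cliques and merge these in pairs. Each merge is a two-round derivation involving the sizes of the cliques, for a total of $2\lceil\log_2r\rceil$ rounds. Our induction has the same pairwise structure, for which the credit is theirs. What is new is the shared hyperedge, which replaces the two-round derivation by the single line (2) below and needs one round per level.

Section 3 scales a fractional point from one round to the next, in the manner of the rank lower bounds of Chvátal, Cook and Hartmann [3]. The halving step used there is Lemma 7 of [4], and we reprove it.

## 2 Maximum matching in k-uniform hypergraphs

Let $G=(V,E)$ be a hypergraph in which every hyperedge has $k$ vertices. A *matching* is a set of pairwise disjoint hyperedges, and a family $K\subseteq E$ is *intersecting* if no two of its members are disjoint. We write $\delta(v)$ for the set of hyperedges containing $v$, and $x(F)=\sum_{e\in F}x_e$. Let $P$ be the feasible region of the program in Figure 1. The integrality gap after $j$ rounds is the maximum of $x(E)$ over $P^{(j)}$, divided by the size of a maximum matching.

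$$
\begin{array}{rll}
\max & x(E) & \\
\text{s.t.} & x(\delta(v))\le 1 & \forall\, v\in V\\
& x_e\ge 0 & \forall\, e\in E
\end{array}
$$

Figure 1: The natural relaxation of hypergraph matching

We use only one consequence of the definition of CG rounding. Since $P^{(j)}$ is compact, for every $F\subseteq E$,

$$
x(F)<2\ \text{ for all } x\in P^{(j)}\quad\Longrightarrow\quad x(F)\le1\ \text{ for all } x\in P^{(j+1)}. \tag{1}
$$

For $K\subseteq E$ and $U\subseteq V$, let $K[U]$ be the set of members of $K$ that meet $U$.

**Lemma 2.1** *Let $K$ be an intersecting family and let $j\ge0$. For every $e\in K$ and every set $U$ of at most $2^j$ vertices, $x(K[U]\cup\{e\})\le1$ holds on $P^{(j+1)}$.*

**Proof:** We use induction on $j$. By (1), it is enough to fix $x\in P^{(j)}$ and show that $x(K[U]\cup\{e\})<2$.

Let $j=0$. Then $x(K[U])\le1$ by a vertex constraint, so we are done if $x_e<1$. If $x_e=1$, then every other member of $K$ has value 0 because it meets $e$, and the total is 1.

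Let $j\ge1$. We may assume that $x(K)>0$. We may also assume that $x_e>0$, since otherwise replacing $e$ by a member of $K$ of positive value does not decrease $x(K[U]\cup\{e\})$. Split $U$ into sets $A$ and $B$ of size at most $2^{j-1}$. By inclusion-exclusion and the induction hypothesis,

$$
x(K[U]\cup\{e\})\;\le\;x(K[A]\cup\{e\})+x(K[B]\cup\{e\})-x_e\;\le\;2-x_e\;<\;2. \tag{2}
$$

□

If we take $U$ to be the hyperedge $e$ itself, then $K[U]=K$. This gives the following.

**Corollary 2.2** *For every intersecting family $K$, the constraint $x(K)\le1$ has rank at most $\lceil\log_2k\rceil+1$.*

**Proof of Theorem 1.1:** Let $x\in P^{(\lceil\log_2k\rceil+1)}$ and let $M$ be a maximum matching. For $m\in M$, let $K_m$ be the set of hyperedges that meet $m$ and no other member of $M$. Two disjoint members of $K_m$ could replace $m$ and enlarge $M$. So $K_m$ is intersecting, and $x(K_m)\le1$ by Corollary 2.2.

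Every hyperedge meets some member of $M$, since $M$ is maximum. If it meets exactly one member $m$, then it lies in $K_m$ and contains a vertex of $m$. Otherwise it contains at least two vertices covered by $M$. In both cases it is counted at least twice in the middle expression of

$$
2\,x(E)\;\le\;\sum_{m\in M}\Big(x(K_m)+\sum_{v\in m}x(\delta(v))\Big)\;\le\;(k+1)\,|M|.
$$

□

## 3 Tightness of the rank bound

Let $q$ be a prime power and $k=q+1$. Take the points of a projective plane of order $q$ as vertices and its $k^2-k+1$ lines as hyperedges. Each line has $k$ points, each point lies on $k$ lines, and any two lines meet in exactly one point. In particular, $E$ itself is an intersecting family. Let $z$ be the vector with all coordinates equal to $\frac{2}{3k}$.

**Lemma 3.1** *For this hypergraph, $z/2^{j-1}\in P^{(j)}$ for every $j\ge1$.*

**Proof:** Every $P^{(j)}$ contains the origin and the unit vectors. Hence each of its cuts $a^Tx\le b$ has $b\ge0$ and $a_e\le b$ for all $e$. Cuts with $b=0$ therefore hold for all nonnegative vectors, and we need only consider $b\ge1$.

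If $y\in P^{(j)}$, then $y/2\in P^{(j)}$ by convexity, and $a^Ty<b+1\le2b$ for each such cut. Thus $y/2\in P^{(j+1)}$. It remains to show that $z\in P^{(1)}$.

Both $z$ and $\frac32z$ lie in $P$. So a cut of $P$ with $b\ge2$ satisfies $a^Tz<\frac23(b+1)\le b$.

Now let $b=1$, and let $L$ be the set of lines $e$ with $a_e=1$. All other coefficients are nonpositive. Call four lines *generic* if no three of them have a common point. Then $L$ contains no four generic lines, since giving each of them value $\frac12$ would produce a point $y\in P$ with $a^Ty=2$.

We claim that all lines of $L$, with at most one exception, pass through a common point. If they are not all concurrent, three of them form a triangle with corners $u,v,w$. Every further line of $L$ passes through a corner, as otherwise it and the three sides would be generic. Two further lines cannot pass through different corners, say $u$ and $v$, since together with the sides $uw$ and $vw$ they would be generic. This proves the claim.

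Hence $|L|\le k+1$, and $a^Tz\le\frac{2(k+1)}{3k}\le1$. □

**Proof of Theorem 1.2:** By the prime number theorem, for every sufficiently large integer $s$ there is a prime $q$ with $\frac34\cdot2^s\le q<2^s$. Put $k=q+1$, so that $\lceil\log_2k\rceil=s$. By Lemma 3.1, $P^{(s)}$ contains a point $x$ with

$$
x(E)=\frac{k^2-k+1}{2^{s-1}}\cdot\frac{2}{3k}=\frac{4}{3\cdot2^s}\Big(q+\frac1k\Big)>1.
$$

So the constraint $x(E)\le1$ has rank at least $s+1$. Corollary 2.2 gives the matching upper bound. □

## 4 Open Problems

Covering each $m\in M$ by $\lceil k/2^j\rceil$ sets of size at most $2^j$ and applying Lemma 2.1 to each, the proof of Theorem 1.1 bounds the gap after $j+1$ rounds by $\frac12\big(k+\lceil k/2^j\rceil\big)$. Does a number of rounds independent of $k$ already give $\frac{k+1}{2}$? By Theorem 1.2, a proof could not proceed by deriving all intersecting-family constraints. Hajiaghayi and Mittal [7] recently obtained gap $\frac k4+O(\sqrt k)$ for unit weights with a different relaxation. It would be interesting to know how many rounds of CG are needed to match their bound.

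## References

[1] Y. H. Chan and L. C. Lau, *On Linear and Semidefinite Programming Relaxations for Hypergraph Matching.* Mathematical Programming 135 (2012), 123-148. Preliminary version in SODA 2010.

[2] V. Chvátal, *Edmonds Polytopes and a Hierarchy of Combinatorial Problems.* Discrete Mathematics 4 (1973), 305-337.

[3] V. Chvátal, W. Cook and M. Hartmann, *On Cutting-Plane Proofs in Combinatorial Optimization.* Linear Algebra and its Applications 114/115 (1989), 455-499.

[4] F. Eisenbrand, S. Fiorini, L. Rohwedder and J. Wei, *Polyhedral Extended Formulations that Approximate the Gomory Closure for Packing Problems.* arXiv:2607.09222, 2026.

[5] Z. Füredi, *Maximum Degree and Fractional Matchings in Uniform Hypergraphs.* Combinatorica 1 (1981), 155-162.

[6] R. E. Gomory, *Outline of an Algorithm for Integer Solutions to Linear Programs.* Bulletin of the American Mathematical Society 64 (1958), 275-278.

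[7] M. Hajiaghayi and D. Mittal, *Settling the Approximability of k-Set Packing, k-Dimensional Matching, and k-Matroid Intersection.* arXiv:2612.07662, 2026.

[8] M. Singh and K. Talwar, *Improving Integrality Gaps via Chvátal-Gomory Rounding.* In Proceedings of APPROX 2010, Springer.
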